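# When Can a Gibbs Follower Be Unrolled? A Sharp Threshold for Chaos in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The hypergradient of a bilevel problem with a Gibbs follower can be estimated from a covariance, or by differentiating through the Langevin sampler (*unrolling*). We determine when unrolling works for a basic high-dimensional nonconvex follower: Gaussian least squares with a separable penalty $V$, at temperature $\tau$, with a weak data term. Here the sampler has a dimension-free spectral gap. The answer is the sign of a number $\Lambda_\tau(V)$ given by a one-dimensional variational problem. If it is negative, the unrolled hypergradient has variance bounded in time. If it is positive, the sampler is chaotic. Its top Lyapunov exponent tends to $\Lambda_\tau(V)/2$ as the dimension grows and then the data weight vanishes, and the unrolled hypergradient is exponentially wrong with probability tending to one. The covariance estimator converges in both cases. Every nonconvex penalty in our class is chaotic at low temperature, although the exponent is always negative without the data term. The main step needs neither weak nor random coupling: for dense couplings in high dimension, mean-square instability forces almost sure instability.

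## 1 Introduction

Hyperparameter tuning and meta-learning lead to bilevel problems whose lower level is often nonconvex. Kim & Hospedales (2025) and Anonymous (2027) treat such problems by letting the follower respond with a Gibbs law:

$$J_\tau(v)=\mathbb E_{\pi_v}[f],\qquad \pi_v(d\theta)\propto e^{-\ell(v,\theta)/\tau}\,d\theta. \tag{1}$$

Both sample by Langevin dynamics. The first paper differentiates the **trajectory**. The second differentiates the **law**, which gives the covariance estimator of Value-Centric Hypergradient Descent (VCHD). It traces the errors of the trajectory method to an approximation in its recursion, and reports that exact unrolling removes them on a one-dimensional double well.

This leaves open whether differentiating the law is a convenience or a necessity. Suppose the sampler mixes quickly, its stepsize is infinitesimal, and unrolling is exact. Can unrolling be trusted for a large model? There are two obstacles to an answer.

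*(1) Variance does not describe a typical run.* In one dimension the Langevin Jacobian decays almost surely, even when its second moment explodes. The same holds for any number of independent coordinates.

*(2) The limits come in the wrong order.* Mean-field methods fix the horizon and let the dimension grow. An algorithm runs for a long time in a fixed dimension. Over such times the tangent vector may concentrate on a few coordinates, or align with directions that later contract.

We overcome both obstacles for least squares with a penalty $\sum_jV(\theta_j)$. The threshold is the sign of

$$\Lambda_\tau(V):=\sup_{z\in\mathbb R}\ \sup_{0\ne\psi\in C_c^\infty(\mathbb R)}\ \frac{-\int(\tau\psi'^2+2V''\psi^2)\,e^{-(V(x)-zx)/\tau}dx}{\int\psi^2\,e^{-(V(x)-zx)/\tau}dx}. \tag{2}$$

This is the growth rate of the *second moment* of a single coordinate's Jacobian, in the *least stable* constant field $z$.

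We make three contributions. (1) For deterministic dense couplings of any fixed strength, under a weak concentration assumption, we bound the almost sure Lyapunov exponent from below by a mean-square variational problem (Theorem 4.3). (2) For Gaussian regression with a weak data term, we identify the limiting exponent and obtain a sharp threshold for unrolling (Theorem 4.4). (3) Within our class, we show that unrolling is stable at all temperatures exactly when $V$ is convex. The double well mentioned above becomes chaotic at the temperature used in that experiment (Section 5).

## 2 Related Work

**Differentiating a sampler.** Covariance hypergradients are analyzed by Marion et al. (2025) and Anonymous (2027). The closest rigorous work on unrolling is Assaraf et al. (2018). They give sufficient conditions for square integrability of the Langevin tangent vector, in terms of the smallest Hessian eigenvalue. In our model one badly placed coordinate makes that eigenvalue negative. Metz et al. (2021) document exploding gradients in chaotic systems. Mehmood et al. (2026) study transient derivative errors in convergent iterations.

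**Lyapunov exponents of noisy systems.** Flandoli et al. (2017) prove that gradient diffusions have a negative top exponent in several cases, including small noise with nondegenerate minima in fixed dimension. Positive lower bounds are known for strongly expanding random maps (Blumenthal et al., 2020) and weakly damped conservative systems (Bedrossian et al., 2022). Our argument uses high dimension and reversibility instead.

**Large coupled systems.** Physicists have found that weak coupling can turn fluctuations of local growth rates into a larger Lyapunov exponent (Daido, 1984; Takeuchi et al., 2011). That is the intuition behind our result. Sompolinsky et al. (1988) compute exponents of asymmetric networks by taking the dimension to infinity first. Fan et al. (2025) develop a rigorous mean-field theory, on bounded time intervals, for Langevin sampling in the linear model.

**Borrowed tools.** Conditioning on all but one coordinate in a quadratic form is due to Helffer (1998). See Bauerschmidt & Bodineau (2019) for stronger mixing results. We also use integration by parts on path space (Bismut, 1981) and the distinction between sparse and spread vectors (Rudelson & Vershynin, 2008).

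## 3 Hypergradients of a Gibbs Follower

### 3.1 Problem Formulation

We study losses on $\mathbb R^d$ of the form

$$\ell(\theta)=\sum_{j=1}^dV(\theta_j)+\tfrac12\theta^\top A\theta-b^\top\theta,\qquad H(\theta):=\nabla^2\ell(\theta)=\operatorname{diag}(V''(\theta_j))+A, \tag{3}$$

with Gibbs law $\pi\propto e^{-\ell/\tau}$. The main instance is penalized regression with an outer variable $v\in\mathbb R^d$:

$$\ell(v,\theta)=\sum_jV(\theta_j)+\tfrac\varepsilon2|X\theta-y|^2-v^\top\theta. \tag{4}$$

Here $X\in\mathbb R^{n\times d}$ has independent $\mathcal N(0,1/n)$ entries, and $n=\lceil\alpha d\rceil$ for a fixed $\alpha>0$. The response is $y=X\theta^\star+\varsigma$ with independent noise $\varsigma\sim\mathcal N(0,I_n)$. The vectors $v$ and $\theta^\star$ are deterministic, with norms at most $\sqrt d$.

The stationary sampler and its Jacobian are

$$d\theta(t)=-\nabla\ell(\theta(t))\,dt+\sqrt{2\tau}\,dW(t),\quad\theta(0)\sim\pi,\qquad \partial_tM_{s,t}=-H(\theta(t))M_{s,t},\quad M_{s,s}=I. \tag{5}$$

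By Kingman's theorem, $\lambda:=\lim_t t^{-1}\log\|M_{0,t}\|$ exists almost surely and is constant. We also use

$$\underline\lambda:=\sup_{T>0}\frac1T\int a_T\,d\pi,\qquad a_T(\theta):=\min_{|u|=1}\mathbb E_\theta\log|M_{0,T}u|. \tag{6}$$

Every nonzero initial tangent vector grows almost surely at rate at least $\underline\lambda$ (Lemma A.2). In particular, $\underline\lambda\le\lambda$.

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\overline{\operatorname{tr}}=d^{-1}\operatorname{tr}$. For random matrices, including matrix fields evaluated at $\theta\sim\pi$, set $\langle\Phi,\Psi\rangle=\mathbb E\,\overline{\operatorname{tr}}(\Phi^\top\Psi)$ and $\|\Psi\|_2^2=\langle\Psi,\Psi\rangle$.

### 3.2 The Two Estimators

Let the outer loss $f\in C^1(\mathbb R^d)$ satisfy $|f|\le1$, $|\nabla f|\le1$, and $\nabla f\ne0$ almost everywhere. For (4), $\nabla J_\tau=\tau^{-1}\operatorname{Cov}_\pi(f,\theta)$. Write $\widehat{\mathbb E}$ for the time average over $[0,T]$. The two estimators are

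$$\widehat g_T^{\rm cov}=\tau^{-1}\big(\widehat{\mathbb E}[f\theta]-\widehat{\mathbb E}[f]\,\widehat{\mathbb E}[\theta]\big),\qquad \widehat g_T^{\rm un}=\int_0^TM_{t,T}^\top\nabla f(\theta(T))\,dt. \tag{7}$$

The first is the continuous-time VCHD estimator. The second is the exact $v$-gradient of $f(\theta(T))$, with the initial point and the noise held fixed.

## 4 Theoretical Analysis of Unrolling in High Dimension

### 4.1 Assumptions

**Assumption 4.1.** $V$ is smooth, its derivatives of orders two to four are bounded, and $V''\ge\kappa>0$ outside a compact set. The function $V'''$ has no zero of infinite order.

The last condition holds for every analytic $V$ that is not quadratic. Examples include a ridge plus a Cauchy penalty, and Gaussian spike-and-slab priors.

The next assumption concerns a sequence of losses (3) with $d\to\infty$, and with $V$ and $\tau$ fixed. It says that the coupling is dense and that $\pi$ is weakly concentrated. We verify it for (4).

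**Assumption 4.2.** There are $L,c_0>0$ and $\delta\in(0,1/4)$, independent of $d$, such that:

1. $A\succeq0$, $\|A\|+\sup|V''|\le L$, and $|b|\le L\sqrt d$.
2. If $u$ is supported on a set $S$ with $|S|\le2\delta d$, then $|(Au)_{S^c}|\ge c_0|u|$.
3. Each row of $A$ has at most $\delta d/8$ entries of absolute value below $c_0/\sqrt d$.
4. The Poincaré constant of $\pi$ is $o(d)$.

### 4.2 Main Results

For a smooth, bounded field $\Psi(\theta)$ of symmetric matrices with bounded first derivatives, define

$$\mathcal Q(\Psi):=-\tau\sum_k\|\partial_k\Psi\|_2^2-2\,\mathbb E_\pi\overline{\operatorname{tr}}(H\Psi^2),\qquad q:=\sup_{\Psi\ne0}\frac{\mathcal Q(\Psi)}{\|\Psi\|_2^2}. \tag{8}$$

**Theorem 4.3.** *Suppose Assumptions 4.1 and 4.2 hold. In each dimension, $\lambda\le q/2$. Conversely, let $\gamma>0$, and suppose there are fields $\Psi_d$ with*

$$\sup_\theta\|\Psi_d(\theta)\|\le1,\qquad\inf_d\|\Psi_d\|_2>0,\qquad\mathcal Q(\Psi_d)\ge\gamma\|\Psi_d\|_2^2.$$

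*Then $\liminf_{d\to\infty}\underline\lambda\ge\gamma/2$.*

The same quadratic form thus gives both bounds. For the lower bound, the test field must occupy a positive fraction of the dimensions, however small. For $\Psi=\operatorname{diag}(\mathbf 1_{j\in S}\psi(\theta_j))$, the test involves only one-coordinate marginals:

$$\frac{\mathcal Q(\Psi)}{\|\Psi\|_2^2}=\frac{-\sum_{j\in S}\mathbb E_\pi[\tau\psi'(\theta_j)^2+2H_{jj}\psi(\theta_j)^2]}{\sum_{j\in S}\mathbb E_\pi\psi(\theta_j)^2}. \tag{9}$$

**Theorem 4.4.** *Suppose Assumption 4.1 holds. Fix $\tau,\alpha,\eta>0$ and write $\Lambda=\Lambda_\tau(V)$. There are $\varepsilon_0,c,C>0$ such that, for each $\varepsilon\in(0,\varepsilon_0)$, the following hold for (4) with probability tending to one over $(X,y)$ as $d\to\infty$.*

*(a) The sampler has spectral gap at least $c$. For all $T>0$,*
$$\mathbb E|\widehat g_T^{\rm cov}-\nabla J_\tau|^2\le Cd/T,\qquad|\mathbb E\widehat g_T^{\rm un}-\nabla J_\tau|\le Ce^{-cT}.$$

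*(b) If $\Lambda<0$, then $\lambda<0$ and $\sup_T\mathbb E|\widehat g_T^{\rm un}|^2\le C\sqrt d$.*

*(c) If $\Lambda>0$, then $\Lambda/2-\eta<\underline\lambda\le\lambda\le\Lambda/2+\eta$, and*
$$\lim_{T\to\infty}\ \sup_{x\in\mathbb R^d}\mathbb P\big(|\widehat g_T^{\rm un}-x|\le e^{(\Lambda/2-\eta)T}\big)=0. \tag{10}$$

Expectations and probabilities inside the theorem refer to the sampler. The limit in (10) is taken with the dimension and data fixed.

Averaging does not cheaply repair case (c). Condition on all but one of $N$ independent runs. Then (10) shows that their average has error above $e^{(\Lambda/2-\eta)T}/N$ with probability tending to one, for any $N=N(T)$.

The exponent is discontinuous in the data weight. At $\varepsilon=0$ the coordinates decouple, and coordinate $j$ has exponent

$$-\mathbb EV''(\theta_j)=-\tau^{-1}\mathbb E(V'(\theta_j)-v_j)^2<0.$$

In case (c), an arbitrarily weak data term makes the top exponent positive in large dimension. Its limiting value does not depend on $\alpha$, $v$ or $\theta^\star$.

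### 4.3 Proof Sketch

**Step 1: Mean-square growth occupies many directions.** Let $\Sigma_T(\theta)=\mathbb E_\theta[M_{0,T}^\top M_{0,T}]$ and $Z(T)=\langle I,\Sigma_T\rangle$. Reversibility gives $\|\Sigma_T\|_2^2=Z(2T)$. The $L^1$ and $L^2$ norms of $\Sigma_T$ therefore grow at the same exponential rate, so an exponentially small fraction of directions cannot carry the growth.

**Step 2: The coupling spreads every tangent vector.** After a bounded time, all but an $O(s)$ fraction of the coordinates of any unit tangent vector exceed $s/\sqrt d$.

**Step 3: Pass to typical growth.** Perturbing the path of coordinate $j$ on a short window changes the tangent vector almost in the direction $e_j$. Integration by parts over all $j$ shows that the final vector is rarely much shorter than $Z(T)^{1/2}$. This is uniform in the initial vector, so it can be iterated forever in a fixed dimension.

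**Step 4: Evaluate the form.** Conditioning on all but one coordinate gives $q\le\Lambda+O(\varepsilon)$. The response noise places a positive fraction of the coordinates near any prescribed field $z$. These coordinates supply a matching test field in (9).

## 5 Closed-Form Examples

Substitute $\varphi=\psi e^{-(V-zx)/(2\tau)}$ in (2), integrate by parts, and optimize over $z$. This gives

$$\Lambda_\tau(V)=-\inf_{\int\varphi^2=1}\Big\{\tau\int\varphi'^2+\frac1{4\tau}\operatorname{Var}_{\varphi^2}(V')+\frac32\int V''\varphi^2\Big\}. \tag{11}$$

By approximation, Gaussian densities $\varphi^2$ are admissible.

### 5.1 Convex and Nonconvex Penalties

**Proposition 5.1.** *Suppose Assumption 4.1 holds. If $V$ is convex, then $\Lambda_\tau(V)<0$ for all $\tau$. Otherwise $\Lambda_\tau(V)<0$ for large $\tau$, while $\Lambda_\tau(V)\to-\min V''>0$ as $\tau\to0$.*

Multiple wells are not required. The penalty $\frac k2x^2+\log(1+x^2)$ has one critical point. For $0<k<1/4$ it nevertheless falls under Theorem 4.4(c) at low temperature.

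### 5.2 The Double Well

Take $V(x)=(x^2-1)^2$ and $\tau=1/2$, as in Anonymous (2027). To meet Assumption 4.1, multiply $V'''$ by an even Schwartz function with values in $(0,1]$ that equals one on $[-4,4]$, keeping $V$ unchanged there. This does not increase $|V'|$ or $V''$. Choosing $\varphi^2=\mathcal N(0,1/12)$ in (11) gives

$$\Lambda_{1/2}(V)\ge-\Big(\frac32+\frac{29}{72}-\frac92\Big)=\frac{187}{72}.$$

One such well has a negative exponent. Sufficiently many of them, joined by a weak least-squares term, have exponent above $1.29$.

## 6 Conclusion

Fast mixing makes the covariance hypergradient reliable, but it does not do the same for unrolling. For weakly coupled nonconvex regression, the sign of $\Lambda_\tau(V)$ separates bounded variance from exponential failure in typical runs. The intermediate one-dimensional regime, with exploding variance and stable trajectories, disappears.

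Our results concern continuous time, so the instability is not caused by a large stepsize. We do not quantify the required dimension, which may be very large when the least stable field is rare. The case $\Lambda_\tau(V)=0$ and the exact exponent at strong coupling remain open.

## A Appendix: Proofs

In Sections A.1–A.4, Assumptions 4.1 and 4.2 hold. Constants depend only on $V,\tau,L,c_0,\delta$, except that $C_T$ may also depend on $T$. Terms $o(1)$ vanish as $d\to\infty$ with all other parameters fixed, uniformly in the initial tangent vector.

The filtration $(\mathcal F_t)$ is any one for which $W$ is a Brownian motion and $\theta(0)$ is $\mathcal F_0$-measurable. We write $u(t)=M_{0,t}u$, so that $e^{-Lt}|u|\le|u(t)|\le e^{Lt}|u|$. By Assumption 4.2(4), every $O(d^{-1/2})$-Lipschitz function has variance $o(1)$ under $\pi$.

### A.1 Auxiliary Lemmas

**Lemma A.1.**

*(i) $\mathbb E_\pi|\theta|^2\le C(d+|b|^2)$, and each coordinate has density at most $C$.*

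*(ii) For $t\le1$, $\mathbb E|\theta(t)-\theta(0)|^2\le Cdt$. Also $\sup_{r\le t}|\theta(r)-\theta(0)|\le C\sqrt{dt}$ with probability $1-o(1)$.*

*(iii) For some $c_1>0$, with probability $1-o(1)$, at most $\delta d/8$ coordinates satisfy $|V'''(\theta_j)|<c_1$.*

*(iv) For some $\beta\in(0,1/2]$ and all $s\in(0,1)$, $\pi(V''(\theta_j)\le0,\ |V'''(\theta_j)|<s)\le Cs^{2\beta}$.*

*Proof.* Integration by parts gives $\mathbb E\,\theta^\top\nabla\ell=\tau d$ and $\mathbb E(\partial_j\ell)^2=\tau\mathbb EH_{jj}\le\tau L$. The moment bound follows from $xV'(x)\ge\kappa x^2/2-C$ and $A\succeq0$. The marginal density $p_j$ satisfies $\sup p_j\le\int|p_j'|\le\mathbb E|\partial_j\ell|/\tau$. This proves (i), for any $b$.

Grönwall's inequality gives
$$\sup_{r\le t}|\theta(r)-\theta(0)|\le C\big(t|\nabla\ell(\theta(0))|+\sup_{r\le t}|W(r)|\big).$$
The function $|\nabla\ell|/\sqrt d$ has bounded second moment and is $O(d^{-1/2})$-Lipschitz. Together with Doob's inequality for $W$, this proves (ii).

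For (iii), let $0\le\chi\le1$ be Lipschitz, equal to one where $|V'''|\le c_1$ and zero where $|V'''|\ge2c_1$. The zeros of $V'''$ are isolated, so by (i) the mean of $d^{-1}\sum_j\chi(\theta_j)$ is at most $\delta/16$ for small $c_1$. Its variance is $o(1)$.

Finally, $\{V''\le0\}$ is compact, and $V'''$ has finitely many zeros there, each of finite order. The density bound gives (iv). □

**Lemma A.2.** *For every $\mathcal F_0$-measurable $u\neq0$, almost surely $\liminf_t t^{-1}\log|u(t)|\ge\underline\lambda$.*

*Proof.* Fix $T$. The increments of $\log|u(kT)|$ are bounded, and their conditional means are at least $a_T(\theta(kT))$. Apply the martingale strong law and the ergodic theorem. Then take a sequence of horizons approaching the supremum in (6). □

We now regard $M$ as a functional of the continuous path $\theta(\cdot)$. Write $\partial_hF=\frac d{dr}F(\theta+rh)|_{r=0}$. Variation of constants gives

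$$\partial_hu(t)=-\int_0^tM_{r,t}\operatorname{diag}\big(V'''(\theta_i(r))u_i(r)\big)\,h(r)\,dr. \tag{12}$$

The *tent* on an interval is the piecewise linear function that vanishes at and outside the endpoints and equals $2$ at the midpoint. Its integral is the length of the interval.

**Lemma A.3.** *Let $h$ be an $\mathcal F_0$-measurable path with $h(0)=0$, whose support and Lipschitz constant have deterministic bounds. Put $\xi_h=(2\tau)^{-1/2}\int(\dot h+Hh)^\top dW$. If $F$ is bounded and has a bounded continuous derivative along $h$, then*

$$\mathbb E\,\partial_hF=\mathbb E[F\xi_h]. \tag{13}$$

*Let $\phi$ be a tent and $\xi_j=\xi_{\phi e_j}$. If a bounded $F$ is invariant under all shifts $\phi x$, $x\in\mathbb R^d$, then $\mathbb E[F\xi_i\xi_j]=\mathbb E[F\mathcal I_{ij}]$, where*

$$\mathcal I=\frac1{2\tau}\int(\dot\phi I+\phi H)^2dt+\frac1{\sqrt{2\tau}}\operatorname{diag}\Big(\int\phi^2V'''(\theta_j)\,dW_j\Big). \tag{14}$$

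*Proof.* The path $\theta+rh$ solves the SDE with noise $dW+k_r\,dt$, where
$$k_r=(2\tau)^{-1/2}\big(r\dot h+\nabla\ell(\theta+rh)-\nabla\ell(\theta)\big).$$
This process and its first two $r$-derivatives are adapted and bounded for $|r|\le1$. Girsanov's theorem gives
$$\mathbb E\Big[F(\theta+rh)\exp\Big(-\int k_r^\top dW-\tfrac12\int|k_r|^2dt\Big)\Big]=\mathbb EF(\theta).$$
One derivative at $r=0$ gives (13). For invariant $F$ and $h=\phi x$, two derivatives give $\mathbb E[F(\xi_h^2-x^\top\mathcal Ix)]=0$. Polarize in $x$. □

Recall $\Sigma_t$ and $Z(t)$ from Section 4.3. Define $G(\theta)=L^{-1}\operatorname{diag}(\max\{-V''(\theta_j),0\})$. Then $0\preceq G\preceq I$ and $H\succeq-LG$.

**Lemma A.4.**

*(i) $\|\Sigma_t\|_2=Z(2t)^{1/2}\le e^{qt}$. The function $t^{-1}\log Z(t)$ is nondecreasing and lies in $[-2L,2L]$.*

*(ii) If $\sup_\theta\|\Psi(\theta)\|\le1$, then $Z(t)\ge\|\Psi\|_2^2\exp(t\mathcal Q(\Psi)/\|\Psi\|_2^2)$.*

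*(iii) $\langle G,\Sigma_t\rangle\ge Z(t)\log Z(t)/(2Lt)$.*

*Proof.* Let $P_t$ be the Markov semigroup of (5), with self-adjoint generator $\mathcal L=\tau\Delta-\nabla\ell\cdot\nabla$. On symmetric matrix fields define
$$\mathcal P_t\Psi(\theta)=\mathbb E_\theta[M_{0,t}^\top\Psi(\theta(t))M_{0,t}],\qquad\mathcal B\Psi=-H\Psi-\Psi H.$$
Differentiating $M_{s,t}^\top\Psi(\theta(t))M_{s,t}$ in $s$ yields $\mathcal P_t=P_t+\int_0^tP_s\mathcal B\mathcal P_{t-s}\,ds$. Since $\mathcal B$ is bounded and self-adjoint, $\mathcal P_t=e^{t(\mathcal L+\mathcal B)}$ is self-adjoint, and its generator has quadratic form $\mathcal Q$.

Now $\Sigma_t=\mathcal P_tI$. By the spectral theorem, $Z$ is the moment generating function of a probability measure on $(-\infty,q]$. In particular $\log Z$ is convex and vanishes at zero. Together with the pathwise bounds on $M$, this proves (i).

For (ii), $\langle\Psi,\mathcal P_t\Psi\rangle\le d^{-1}\mathbb E\|M_{0,t}\|_F^2=Z(t)$. Apply Jensen's inequality to the spectral measure of $\Psi$.

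For (iii), $\Sigma_t\succeq0$ gives $Z'(t)=-2\langle H,\Sigma_t\rangle\le2L\langle G,\Sigma_t\rangle$. Convexity gives $Z'(t)/Z(t)\ge t^{-1}\log Z(t)$. □

### A.2 Spreading of Tangent Vectors

Given $\rho\in(0,1)$, call $u\ne0$ *spread* if more than $\delta d$ coordinates satisfy $|u_i|\ge\rho|u|/\sqrt d$.

**Lemma A.5.** *There are $\rho,t_0\in(0,1)$ such that, for every path and every $u\ne0$, at least one of $u$ and $u(t_0)$ is spread.*

*Proof.* Let $|u|=1$ and suppose neither vector is spread. Let $S$ be the union of their sets of large coordinates. Then $|S|\le2\delta d$, $|u_{S^c}|\le\rho$, and $|u(t_0)_{S^c}|\le e^L\rho$. We have
$$u(t_0)=u-\int_0^{t_0}H(\theta(t))u\,dt+O(t_0^2).$$
Diagonal matrices preserve supports, so $u(t_0)_{S^c}=-t_0(Au_S)_{S^c}+O(\rho+t_0^2)$. Assumption 4.2(2) gives $c_0t_0(1-\rho)\le C(\rho+t_0^2)$. This is false when $\rho=t_0^2$ and $t_0$ is small. □

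**Lemma A.6.** *There is $t_1\in(0,1)$ such that, for every $\mathcal F_0$-measurable spread unit vector $u$ and every $s>0$,*
$$\max_j\mathbb P\big(\sqrt d\,|u_j(t_1)|\le s\big)\le Cs+o(1).$$

*Proof.* Fix $j$. Let $S_j$ consist of the indices $i\ne j$ with
$$\rho\le\sqrt d\,|u_i|\le\sqrt{8/\delta},\qquad\sqrt d\,|A_{ji}|\ge c_0,\qquad|V'''(\theta_i(0))|\ge c_1.$$
At most $\delta d/8$ indices violate the upper bound on $|u_i|$. By Assumption 4.2(3) and Lemma A.1(iii), $|S_j|\ge\delta d/2$ with probability $1-o(1)$.

Put $\sigma_i=\mathbf 1_{i\in S_j}\operatorname{sgn}(A_{ji}V'''(\theta_i(0))u_i)$. Take $h=d^{-1/2}\phi\sigma$, where $\phi$ is the tent on $[0,t_1]$. Up to $O(t_1^2)$ in operator norm, $M_{t,t_1}$ is a diagonal matrix minus $(t_1-t)A$. Since $h_j=0$, formula (12) gives
$$\sqrt d\,\partial_hu_j(t_1)=\int_0^{t_1}\phi(t)(t_1-t)D(t)\,dt+O(t_1^3),\qquad D(t)=\sum_i\sigma_iA_{ji}V'''(\theta_i(t))u_i(t).$$

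When $|S_j|\ge\delta d/2$, we have $D(0)\ge\delta\rho c_0c_1/2$. Cauchy–Schwarz and the upper bound on $|u_i|$ give
$$|D(t)-D(0)|\le C\big(t+d^{-1/2}|\theta(t)-\theta(0)|\big).$$
By Lemma A.1(ii), we can fix $t_1$ so small that $\sqrt d\,\partial_hu_j(t_1)\ge c>0$ with probability $1-o(1)$, uniformly in $j$. Its absolute value is always at most $C$, and $\mathbb E|\xi_h|\le C$.

Choose a smooth $\zeta_s$ with $|\zeta_s|\le2s$ and $\mathbf 1_{[-s,s]}\le\zeta_s'\le1$. Apply (13) to $F=\zeta_s(\sqrt d\,u_j(t_1))$. This gives $c\,\mathbb P(\sqrt d\,|u_j(t_1)|\le s)-o(1)\le Cs$. □

### A.3 Statement and Proof of Proposition A.7

**Proposition A.7.** *Let $u$ be an $\mathcal F_0$-measurable spread unit vector. Fix $T,R>0$ and $s\in(0,1)$. Put $\omega=s^6$ and $t_2=t_1+\omega$. Then*

$$\mathbb P\big(|u(t_2+T)|\le R\big)\,\langle G,\Sigma_T\rangle\le CRs^{-11}Z(2T)^{1/4}+Cs^\beta Z(2T)^{1/2}+o(1). \tag{15}$$

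*Proof.* Write $N=M_{t_2,t_2+T}$ and $\bar\Sigma=\mathbb E[N^\top N\mid\mathcal F_{t_2}]=\Sigma_T(\theta(t_2))$. Let $\phi$ be the tent on $[t_1,t_2]$. Define
$$B=\{j:\ |V'''(\theta_j(t_1))|\ge s,\ \sqrt d\,|u_j(t_1)|\ge s\},\qquad w_j=-\frac{\mathbf 1_{j\in B}}{V'''(\theta_j(t_1))\,u_j(t_1)},$$
with $w_j=0$ outside $B$. Then $|w_j|\le\sqrt d/s^2$. The shifts $\phi x$ change neither $w$ nor $N$.

*The response matrix.* Let $K$ have columns $\omega^{-1}w_j\,\partial_{\phi e_j}u(t_2)$. It is $\mathcal F_{t_2}$-measurable. By (12), for $j\in B$,
$$Ke_j=\frac1\omega\int\phi(t)r_j(t)M_{t,t_2}e_j\,dt,\qquad r_j(t)=\frac{V'''(\theta_j(t))u_j(t)}{V'''(\theta_j(t_1))u_j(t_1)}.$$
On the window, $\|M_{t,t_2}-I\|\le C\omega$ and
$$|r_j(t)-1|\le Cs^{-1}|\theta_j(t)-\theta_j(t_1)|+Cs^{-2}\sqrt d\,|u_j(t)-u_j(t_1)|.$$
Let $\Pi_B$ be the coordinate projection onto $B$. Square these bounds and average over $j$, using Lemma A.1(ii) and $|u(t)-u(t_1)|\le C\omega$. We obtain

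$$\|K-\Pi_B\|_2\le Cs^{-2}\sqrt\omega=Cs. \tag{16}$$

Lemmas A.1(iv) and A.6 give $\|G(\theta(t_1))\Pi_{B^c}\|_2\le Cs^\beta+o(1)$. Replacing $t_1$ by $t_2$ inside $G$ costs at most $C\sqrt\omega$. Hence

$$\Pi_B\succeq G(\theta(t_2))-G(\theta(t_2))\Pi_{B^c},\qquad\|G(\theta(t_2))\Pi_{B^c}\|_2\le Cs^\beta+o(1). \tag{17}$$

*Concentration.* Change $\theta(t_2)$ by $x$, and the subsequent noise by a path of Cameron–Martin norm $r$. On $[t_2,t_2+T]$ the trajectory changes by at most $C_T(|x|+r)$. Only the diagonal of $H$ varies, so $H$, $N$ and $N^\top N$ change by at most $C_T(|x|+r)$ in *Frobenius* norm.

By the Gaussian Poincaré inequality, the conditional variance of $\overline{\operatorname{tr}}(N^\top NK)$ given $\mathcal F_{t_2}$ is at most $C_T\|K\|_F^2/d^2$. Also, $\theta\mapsto\overline{\operatorname{tr}}(\Sigma_T(\theta)G(\theta))$ is $C_Td^{-1/2}$-Lipschitz. Thus, in mean square,

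$$\overline{\operatorname{tr}}(N^\top NK)=\overline{\operatorname{tr}}(\bar\Sigma K)+o(1),\qquad\overline{\operatorname{tr}}\big(\bar\Sigma G(\theta(t_2))\big)=\langle G,\Sigma_T\rangle+o(1). \tag{18}$$

*Integration by parts.* Choose a smooth $\chi$ on $[0,\infty)$ with $\mathbf 1_{[0,1]}\le\chi\le\mathbf 1_{[0,2]}$. Set
$$F(x)=\chi(|x|/R)\,x,\qquad u_\ast=Nu(t_2),\qquad\chi_\ast=\chi(|u_\ast|/R),\qquad Y=\frac1{\omega d}\sum_jw_j\xi_jNe_j.$$
Apply (13) to $w_jF(u_\ast)^\top Ne_j$ along $\phi e_j$, and sum over $j$:
$$\mathbb E[F(u_\ast)^\top Y]=\mathbb E\,\overline{\operatorname{tr}}\big(N^\top DF(u_\ast)NK\big).$$
The matrix $DF(u_\ast)-\chi_\ast I$ has rank at most one and norm at most $C$. Its contribution is at most $C_T\mathbb E\|K\|_F/d=o(1)$. Using (16)–(18), $\bar\Sigma\succeq0$, and Cauchy–Schwarz, we get

$$\mathbb E[F(u_\ast)^\top Y]\ge\mathbb E[\chi_\ast]\,\langle G,\Sigma_T\rangle-Cs^\beta\|\Sigma_T\|_2-o(1). \tag{19}$$

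*The size of $Y$.* The matrix $\mathcal I$ in (14) is $\mathcal F_{t_2}$-measurable. The bound $|\dot\phi|\le4/\omega$ and Itô's isometry give $\|\mathcal I\|_2\le C/\omega$. By Lemma A.3, followed by conditioning on $\mathcal F_{t_2}$,
$$\mathbb E|Y|^2=\frac1{\omega^2d^2}\sum_{i,j}\mathbb E[w_iw_j\bar\Sigma_{ij}\mathcal I_{ij}]\le\frac{\|\Sigma_T\|_2\|\mathcal I\|_2}{\omega^2s^4}\le Cs^{-22}\|\Sigma_T\|_2.$$
Now $|F|\le2R$, $\mathbb E\chi_\ast\ge\mathbb P(|u_\ast|\le R)$, and $\|\Sigma_T\|_2=Z(2T)^{1/2}$. Substituting in (19) proves (15). □

### A.4 Proof of Theorem 4.3

By Jensen's inequality and Lemma A.4(i), $2\mathbb E\log\|M_{0,t}\|\le\log(dZ(t))\le\log d+qt$. Hence $\lambda\le q/2$.

For the lower bound, take a subsequence along which $\underline\lambda$ tends to its lower limit. Pass to a further subsequence along which $Z(T)\to Z_\infty(T)$ for every integer $T$. By Lemma A.4(i)–(ii),
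$$T^{-1}\log Z_\infty(T)\uparrow\Gamma\quad\text{for some }\Gamma\in[\gamma,2L].$$

Fix $0<\eta<\Gamma/24$. Take $s=e^{-\eta T}$ and $R=e^{(\Gamma/2-12\eta)T}$. By Lemma A.4(iii), $\liminf_d\langle G,\Sigma_T\rangle\ge e^{\Gamma T-o(T)}$. For large $T$, the upper limit in $d$ of the probability in (15) is therefore at most
$$p_T=e^{o(T)}\big(e^{-\eta T}+e^{-\beta\eta T}\big),$$
which tends to zero as $T\to\infty$.

Let $u$ be any $\mathcal F_0$-measurable unit vector. Apply Proposition A.7 to $u$ at time zero, and to $u(t_0)/|u(t_0)|$ at time $t_0$. Whenever either vector is not spread, replace it by $d^{-1/2}(1,\dots,1)$. By Lemma A.5, at least one of them is not replaced. Since $t_0+t_2\le3$,
$$\limsup_d\mathbb P\big(|u(T+3)|\le e^{-3L}R\big)\le2p_T.$$
On this exceptional event we still have $\log|u(T+3)|\ge-L(T+3)$. Choose $u$ to be a measurable minimizer in the definition of $a_{T+3}(\theta(0))$. Then
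$$\liminf_d\underline\lambda\ge\frac{(1-2p_T)(\log R-3L)}{T+3}-2Lp_T.$$
Let $T\to\infty$ and then $\eta\to0$. The right side tends to $\Gamma/2\ge\gamma/2$. □

### A.5 Proof of Theorem 4.4

Here $A=\varepsilon X^\top X$ and $b=v+\varepsilon X^\top y$. Let $x_j$ be the columns of $X$, and let $A^\circ$ be the off-diagonal part of $A$. Constants $c,C$ do not depend on $d$ or on small $\varepsilon$, unless indicated.

**The design.** For an $m\times k$ standard Gaussian matrix with $m\ge k$, all singular values lie within $\sqrt k+r$ of $\sqrt m$, except with probability $2e^{-r^2/2}$ (Davidson & Szarek, 2001). Thus, with probability tending to one, $\|X\|\le C$, all $|x_j|^2\in[1/2,2]$, and $|b|\le C\sqrt d$. This gives Assumption 4.2(1).

Let $|S|=\lfloor2\delta d\rfloor$, and let the columns of $O$ be an orthonormal basis of the range of $X_S$. Then
$$A_{S^c,S}=\varepsilon(X_{S^c}^\top O)(O^\top X_S).$$
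Given $X_S$, the first factor has independent $\mathcal N(0,1/n)$ entries. For all small $\delta$, both factors have smallest singular value at least $c$, except with probability $4e^{-cd}$, where $c$ does not depend on $\delta$. For small enough $\delta$ there are at most $e^{cd/2}$ such sets. Smaller sets can be enlarged, so Assumption 4.2(2) follows.

Given $x_j$, the entries $A_{ji}$ with $i\ne j$ are independent centered Gaussians of variance $\varepsilon^2|x_j|^2/n$. Hoeffding's inequality and a union bound give Assumption 4.2(3). In both conditions $c_0$ is a small multiple of $\varepsilon$.

**The spectral gap.** Given the other coordinates, $\theta_j$ has law $\mu_{z_j,A_{jj}}$, where
$$z_j=(b-A^\circ\theta)_j,\qquad\mu_{z,a}(dx)\propto e^{-(V(x)+ax^2/2-zx)/\tau}dx.$$
The function $V$ is strongly convex up to a bounded perturbation. By the Bakry–Émery and Holley–Stroock criteria (Bakry et al., 2014), these one-dimensional diffusions have spectral gap at least some $\varrho>0$, uniformly in $z$ and $a\ge0$.

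Bochner's identity reads
$$\mathbb E(\mathcal Lg)^2=\tau\,\mathbb E\big[\tau\|\nabla^2g\|_F^2+\nabla g^\top H\nabla g\big].$$
In one dimension it turns the gap into

$$\int\big(\tau\psi'^2+(V''+a)\psi^2\big)\,d\mu_{z,a}\ge\varrho\int\psi^2\,d\mu_{z,a}. \tag{20}$$

In dimension $d$, keep only the diagonal of $\nabla^2g$ and apply (20) conditionally to each $\partial_jg$. Since $A^\circ\succeq-\|A\|I$,
$$\mathbb E(\mathcal Lg)^2\ge(\varrho-\|A\|)\,\tau\,\mathbb E|\nabla g|^2.$$
For small $\varepsilon$, the gap is therefore at least $\varrho/2$, for every $b$. This gives Assumption 4.2(4) and $\operatorname{Cov}_\pi(\theta)\preceq CI$.

**Part (a).** The gap implies $\operatorname{Var}(\widehat{\mathbb E}[g])\le C\operatorname{Var}_\pi(g)/T$. The covariance estimator is unchanged when its factor $\theta$ is centered. Apply the bound to the centered coordinates and their products with $f$, and use $|\widehat{\mathbb E}f|\le1$. This gives the first estimate.

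By stationarity and the identity $\mathbb E_\pi[\theta\,\mathcal Lg]=-\tau\mathbb E_\pi\nabla g$,
$$\mathbb E\widehat g_T^{\rm un}=\int_0^T\mathbb E_\pi\nabla P_tf\,dt=\tau^{-1}\operatorname{Cov}_\pi(f-P_Tf,\theta).$$
The gap now gives the second estimate.

**The upper bound and part (b).** Since $(V'(x)-V'(x'))(x-x')\ge-C$, we have $\operatorname{Var}(V'+ax)\ge\operatorname{Var}(V')-Ca$ for $a\ge0$, under any law with finite variance. By (11),
$$\Lambda_\tau(V+ax^2/2)\le\Lambda+Ca.$$
In $\mathcal Q$, keep only the derivative $\partial_i$ of the entry $\Psi_{ij}$. Conditioning on the coordinates other than $i$ and using (2), we get
$$\mathcal Q(\Psi)\le\frac1d\sum_{i,j}\mathbb E\big[-\tau(\partial_i\Psi_{ij})^2-2H_{ii}\Psi_{ij}^2\big]+2\|A\|\,\|\Psi\|_2^2\le(\Lambda+C\varepsilon)\|\Psi\|_2^2.$$
Thus $2\lambda\le q\le\Lambda+C\varepsilon$.

The sampler is reversible, and reversing the path transposes its Jacobian. Hence

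$$\widehat g_T^{\rm un}\ \overset{\rm law}{=}\ \int_0^Tu(t)\,dt,\qquad u(0)=\nabla f(\theta(0)). \tag{21}$$

By Lemma A.4(i), $\mathbb E|u(t)|^2\le\mathbb E_\pi\|\Sigma_t\|\le\sqrt d\,e^{qt}$. If $\Lambda<0$, then $q\le\Lambda/2$ for small $\varepsilon$, and Minkowski's inequality proves (b).

**The lower bound in part (c).** Fix $\gamma$ with $\max\{0,\Lambda-\eta\}<\gamma<\Lambda$. Choose $z_\ast$ and $\psi$, with $|\psi|\le1$, whose quotient in (2) exceeds $\gamma$. We first show that a positive fraction of the coordinates have mean field near $z_\ast$.

Condition on a design satisfying the bounds above. The mean $m(b)=\mathbb E_\pi\theta$ has derivative $\operatorname{Cov}_\pi(\theta)/\tau$, of norm at most $C$. So the vector of mean fields
$$\bar z=b-A^\circ m(b)$$
is a $C\varepsilon$-Lipschitz function of $\varsigma$. The derivative of $\bar z_j$ along $x_j/|x_j|$ is $\varepsilon|x_j|+O(\varepsilon^2)$, which lies in $[\varepsilon/2,2\varepsilon]$.

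By Lemma A.1(i), $\mathbb E_\varsigma|\bar z|^2\le Cd$. At least half of the indices therefore satisfy $\mathbb E_\varsigma\bar z_j^2\le2C$. For such $j$, write $\varsigma=\varsigma^\perp+r\,x_j/|x_j|$, where $r$ is standard normal and independent of $\varsigma^\perp$. With probability at least $1/2$, $|\bar z_j(\varsigma^\perp)|$ is bounded by a constant. In that case the set of $r$ with $|\bar z_j-z_\ast|\le\varepsilon/2$ is an interval of length at least $1/2$ inside $[-C/\varepsilon,C/\varepsilon]$. Therefore
$$\mathbb P_\varsigma(|\bar z_j-z_\ast|\le\varepsilon/2)\ge c(\varepsilon)>0.$$

Let $0\le\chi\le1$ be Lipschitz, equal to one on $[-\varepsilon/2,\varepsilon/2]$ and zero outside $[-\varepsilon,\varepsilon]$. By the Gaussian Poincaré inequality, $d^{-1}\sum_j\chi(\bar z_j-z_\ast)$ has variance $O(1/d)$. So, with probability tending to one,
$$S=\{j:|\bar z_j-z_\ast|\le\varepsilon\}\quad\text{satisfies}\quad|S|\ge c(\varepsilon)d/4.$$

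For $j\in S$, we have $A_{jj}\le2\varepsilon$, and the covariance bound gives $\mathbb E_\pi(z_j-z_\ast)^2\le C\varepsilon^2$. Consider the two functions
$$(z,a)\mapsto\int\psi^2d\mu_{z,a},\qquad(z,a)\mapsto-\int\big(\tau\psi'^2+(2V''+2a+\gamma)\psi^2\big)d\mu_{z,a}.$$
Both are bounded and continuous on $\mathbb R\times[0,1]$, and positive at $(z_\ast,0)$. For small $\varepsilon$, their expectations at $(z_j,A_{jj})$ thus exceed a positive constant, uniformly in $j\in S$ and $d$.

By (9), $\Psi=\operatorname{diag}(\mathbf 1_{j\in S}\psi(\theta_j))$ meets the hypotheses of Theorem 4.3. That theorem applies to every sequence of data sets in the events constructed above. Hence $\underline\lambda>\Lambda/2-\eta$ on these events for all large $d$.

**Proof of (10).** Fix the dimension and the data. For a deterministic initial point $\theta$ and a unit vector $u$, set $U=\int_0^1M_{0,t}u\,dt$. We claim that $U$ has no atoms.

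Fix $x\in\mathbb R^d$ and a smooth $h$ supported in $(0,1)$. Apply (13) to $\zeta_s(U_k-x_k)\,\partial_hU_k$, with $\zeta_s$ as in Lemma A.6. The first two derivatives of $U$ along $h$ are bounded, so
$$\mathbb E\big[\mathbf 1_{U=x}(\partial_hU_k)^2\big]=O(s).$$
Let $s\to0$. Almost surely on $\{U=x\}$, we have $\partial_hU=0$ for a countable dense family of $h$. By (12), on that event
$$\Big(\int_t^1M_{t,r}\,dr\Big)\operatorname{diag}\big(V'''(\theta_i(t))u_i(t)\big)=0\qquad\text{for all }t\in(0,1).$$
Fix $t$ so close to one that the first factor is invertible for every path. The law of $\theta(t)$ has a density, so almost surely every $V'''(\theta_i(t))$ is nonzero. Also $u(t)\ne0$. Hence $\mathbb P(U=x)=0$.

The law of $U$ is weakly continuous in $(\theta,u)$ and supported in a fixed ball. Therefore $\sup_x\mathbb P_\theta(|U-x|\le r)\to0$ as $r\to0$, uniformly for $(\theta,u)$ in compact sets. Otherwise a convergent sequence of counterexamples would produce an atom.

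Finally, condition the integral in (21) on $\mathcal F_{T-1}$. It becomes a fixed vector plus $|u(T-1)|\,U$, where $U$ starts from $\theta(T-1)\sim\pi$ and the direction of $u(T-1)$. Since $u(0)\neq0$ almost surely, Lemma A.2 gives
$$e^{(\Lambda/2-\eta)T}/|u(T-1)|\to0\quad\text{almost surely}.$$
Tightness of $\pi$ and the uniform bound above prove (10). □

### A.6 Proof of Proposition 5.1

By (20), $\Lambda_\tau(V)\le-\varrho-\min V''$. This proves the convex case and the upper bound for the low-temperature limit.

Suppose $k=-\min V''>0$, with the minimum attained at $x_0$. Take $\varphi^2=\mathcal N(x_0,\tau/k)$ in (11). As $\tau\to0$, the three terms tend to $k/4$, $k/4$ and $-3k/2$. Hence $\Lambda_\tau(V)\to k$.

Finally, $\int\varphi^2=1$ implies $\sup\varphi^2\le\|\varphi'\|_{L^2}$, so $\int V''\varphi^2\ge\kappa-C\|\varphi'\|_{L^2}$. The expression in (11) is thus at least $3\kappa/2-C/\tau$, with $C$ depending only on $V$. It is positive for large $\tau$. □
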